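# Minimax Estimation of Gaussian Matrix-Variate Autoregressive Models with Fixed Effects and Arbitrary Common Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** A banded or sparse autoregression for $p_1\times p_2$ matrices can have far fewer coefficients than the series has entries, so that the entrywise means make up most of the unknowns. We allow any mean sequence that spans at most $R$ dimensions, even one that depends on the innovations. The model is stable and Gaussian, and its innovation covariance is unknown and unstructured. Bounds on $R$, on the stability constants and on the eigenvalues of this covariance are taken as known. We show that $T\ge CR$ transitions suffice to estimate the transition matrix with squared Frobenius risk $O(d/T+R)$, where $d$ is the metric dimension of the coefficient class. The $Rp_1p_2$ loadings therefore do not enter the rate. Capped at $p_1p_2$, this rate is minimax for banded coefficients and for a range of sparse ones. For fixed bandwidths and fixed $R$, a polynomial-time algorithm attains it with high probability. If the mean is constant in time, three observations suffice for the rate $d/T$, and two do not. By contrast, least squares with an intercept can have squared error of order at least $p_1p_2/T^2$.

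**Key words and phrases:** Band, Fixed effects, High dimension, Matrix time series, Minimax rate, Nickell bias.

## 1 Introduction

Many data sets record a large table, such as economic indicators by country, at a modest number of dates. The bilinear autoregression of Chen et al. (2021) describes such a series by one coefficient matrix for the rows and another for the columns. Jiang et al. (2024) take these matrices to be banded or sparse. For a series with mean zero, their banded estimator is consistent when $p^3/T\to0$, where $p=\max(p_1,p_2)$. More general penalties are treated in arXiv:2612.32171, and a parametric combination with common factors in arXiv:2503.05340.

Observed series have unknown levels, and often trends, seasonal patterns and common shocks as well. Subtracting sample means biases autoregressive coefficients by order $1/T$ (Nickell, 1981). With $N=p_1p_2$ series, this can add $N/T^2$ to the squared error of the transition matrix. The addition is negligible whenever the model has at least $N$ coefficients, as an unrestricted matrix autoregression does. The banded model of Jiang et al. (2024) has only $O(\sqrt N)$ coefficients when $p_1\asymp p_2$ and the bandwidths are fixed. For this model the bias dominates in short series, which raises the question of whether the gain from regularization survives an unknown mean.

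The closest work is in panel econometrics. Anderson and Hsiao (1981), Binder et al. (2005) and Han and Phillips (2010) remove fixed effects at fixed $T$, using many independent units that share a low-dimensional parameter. With latent factors, Bai (2009) and Moon and Weidner (2017) let both dimensions grow and assume strong factors. Ahn et al. (2013) and arXiv:2110.05579 treat fixed $T$ under identifying conditions. Weak factors are allowed by Zhu (2019), in a static regression, and by Armstrong et al. (2022), who obtain the rate $1/\min(N,T)$ under general errors. Miao et al. (2023) study sparse vector autoregressions with factors as $T\to\infty$. Our problem has one dependent cross-section, a growing number of coefficients, and a covariance matrix with about $N^2/2$ unknown entries.

This paper makes three contributions for stable Gaussian models with well-conditioned innovations. First, we determine the cost of an arbitrary mean of rank $R$ when $T\ge CR$. It is an additive term $R$, with no condition on the strength, dynamics or exogeneity of the factors. Second, we show that a constant mean requires exactly three observations. Finally, for fixed bandwidths and fixed $R$, we attain the optimal rate in polynomial time.

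Section 2 describes the model and the estimators, Section 3 states their properties, and Section 4 concludes. Proofs are in the Supplementary Material. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|\cdot\|_{(q)}$ for the sum of the $q$ largest singular values. Also, $\langle F,G\rangle=\mathrm{tr}(F'G)$. Projectors are orthogonal, and distances between matrices are Frobenius distances. The positive constants $c,C$ depend only on the constants $\kappa,\rho$ of Section 3.1, unless stated otherwise.

## 2 Model and Methodology

### 2.1 Setting

We observe $Y_t=M_t+Z_t$ for $t=0,\dots,T$, where $Z_t=AZ_{t-1}B'+E_t$ is stationary. In vectorized form,
$$y_t=m_t+z_t,\qquad z_t=\Phi z_{t-1}+e_t,\qquad \Phi=B\otimes A. \tag{2.1}$$
Our only assumption on the mean is that, for a known $R\ge1$,
$$\operatorname{rank}(m_0,\dots,m_T)\le R. \tag{2.2}$$
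The $m_t$ may be random and may depend on the whole path of $z_t$. This covers fixed effects, entry-specific linear trends, seasonal means, $R$ latent factors, and arbitrary corruption of $R$ dates.

We consider two classes of products $B\otimes A$ with $\|A\|_2\|B\|_2\le\rho<1$. In $\mathcal C_b$, the bandwidths of $A$ and $B$ are at most $k_1$ and $k_2$, where $0\le k_i<p_i$. In $\mathcal C_s$, they have at most $s_1$ and $s_2$ nonzero entries, where $p_i\le s_i\le p_i^2$. Put $k=\max(k_1,k_2)$ and
$$d_b=\sum_{i=1}^2(k_i+1)p_i,\qquad d_s=\sum_{i=1}^2s_i\log(ep_i^2/s_i).$$
Sections 2.2 and 2.3 apply to a general class $\mathcal C$ of $N\times N$ transition matrices.

Let $\Sigma=\mathrm{Cov}(e_t)$ and $\Gamma=\mathrm{Cov}(z_t)$. For a trial value $\Psi$, put $\Delta=\Phi-\Psi$. Let $X$ and $U$ be the $N\times T$ matrices with columns $x_t=y_t-\Psi y_{t-1}$ and $u_t=z_t-\Psi z_{t-1}$, so that $\operatorname{rank}(X-U)\le2R$. Since $u_t=e_t+\Delta z_{t-1}$, the autocovariances $K_j=\mathbb Eu_tu_{t-j}'$ are
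$$K_0=\Sigma+\Delta\Gamma\Delta',\qquad K_j=K_{-j}'=\Delta(\Phi^{j-1}\Gamma-\Phi^j\Gamma\Psi'),\quad j\ge1. \tag{2.3}$$
They satisfy the telescoping identity
$$\sum_{j=1}^JK_j(\Psi')^{j-1}=\Delta\{\Gamma-\Phi^J\Gamma(\Psi')^J\}. \tag{2.4}$$
Let $S_j$ be the $T\times T$ matrix with ones in positions $(t,t-j)$ and zeros elsewhere. Then $US_jU'=\sum_tu_tu_{t-j}'$.

### 2.2 Estimation with a General Low-Rank Mean

We do not estimate the mean. When $\Psi$ is near $\Phi$, the $u_t$ are nearly white. For a test matrix $D$, the $T\times T$ matrix $U'DU$ is then close to a multiple of the identity. The mean perturbs it by a matrix of rank at most $4R$, and any part of this perturbation that is large enough to matter can be seen in the singular values.

For a $T\times T$ matrix $Q$, let $\hat\mu$ be a median eigenvalue of $(Q+Q')/2$. Let $\hat L$ be the rank-$4R$ truncated singular value decomposition of $Q-\hat\mu I$, and put $\operatorname{trim}(Q)=Q-\hat L$.

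To compare $\Psi$ with $\tilde\Psi$, let $D=\tilde\Psi-\Psi$, form $X$ at $\Psi$, and compute
$$\tau=\sum_{j=1}^J\frac{\langle S_j,\operatorname{trim}(X'D\Psi^{j-1}X)\rangle}{T-j}, \tag{2.5}$$
where $J$ is a large constant. We say that $\tilde\Psi$ beats $\Psi$ if $\tau>\|D\|_F^2/(4\kappa)$, and that $\Psi$ beats $\tilde\Psi$ otherwise.

We turn the tests into an estimator by the method of Le Cam (1973) and Birgé (2006). Take a maximal $\eta$-separated subset of $\mathcal C$, with $\eta$ as in Lemma S2, and run one test for each pair of its points. Let $h(\Psi)$ be the largest distance from $\Psi$ to a point that beats it, or zero if there is none. The estimator $\hat\Phi$ minimizes $h$.

### 2.3 Estimation with Fixed Effects

Suppose that $m_t$ is constant in $t$. Let
$$G=\mathrm{Cov}(y_1-y_0),\qquad H=-\mathbb E(y_2-y_1)(y_1-y_0)'.$$
We shall prove that
$$\Phi=I-(H+\Omega)G^{-1},\qquad \Omega=G^{1/2}\big(G^{-1/2}HG^{-1}H'G^{-1/2}\big)^{1/2}G^{1/2}. \tag{2.6}$$
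For $N=1$ this is the relation $\Phi=1-2H/G$ used by Han and Phillips (2010).

The matrices $G$ and $H$ cannot be estimated accurately from a short series, so we use (2.6) only to separate hypotheses. Let $g_t$ stack $y_t-y_{t-1}$ and $y_{t+1}-y_t$, and let $V(\Phi,\Sigma)$ be its covariance. This is linear in $\Sigma$. Hence $\mathcal V(\Psi)=\{V(\Psi,\Sigma):\kappa^{-1}I\preceq\Sigma\preceq\kappa I\}$ is compact and convex.

Let $V_0\in\mathcal V(\Psi)$ and $V_1\in\mathcal V(\tilde\Psi)$ be a closest pair, and put $Q=V_1-V_0$. Now $\tilde\Psi$ beats $\Psi$ if
$$\frac1{T-1}\sum_{t=1}^{T-1}g_t'Qg_t>\tfrac12\langle Q,V_0+V_1\rangle, \tag{2.7}$$
and loses otherwise. The estimator is defined from these tests as before.

### 2.4 Polynomial-Time Estimation in the Banded Case

Let $\mathcal R$ be the rearrangement of entries with $\mathcal R(B\otimes A)=\mathrm{vec}(A)\mathrm{vec}(B)'$, and let $\mathcal B$ be the linear span of $\mathcal C_b$. For a square array $\mathcal Q=(Q_{ts})$ of $N\times N$ matrices, define the seminorm
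$$\|\mathcal Q\|_{[l]}=\max\sum_{t,s}\langle Q_{ts},B_s\otimes A_t\rangle .$$
The maximum is over $A_t$ and $B_s$ of bandwidths at most $lk_1$ and $lk_2$, with $\sum_t\|A_t\|_F^2\le1$ and $\sum_s\|B_s\|_F^2\le1$. A single matrix is treated as a $1\times1$ array.

This seminorm is the operator norm of the block matrix whose $(t,s)$ block is $\mathcal R(Q_{ts})$ restricted to those bands. We identify a $T\times T$ array with this block matrix for $l=2J$. A $T\times T$ matrix $P$ acts on it from either side as $P\otimes I$.

The first algorithm finds a few directions in time whose removal makes an array small. It plays the role of the filter in robust mean estimation (Diakonikolas et al., 2019), and its iteration is the log-determinant heuristic of Fazel et al. (2003).

**Algorithm 1** (Filtering an array $\mathcal X$ at level $\omega$).

1. Call a symmetric $T\times T$ matrix $Q$ feasible if $Q\succeq4\omega I$ and $\begin{pmatrix}Q\otimes I&\mathcal X\\ \mathcal X'&Q\otimes I\end{pmatrix}\succeq0$. Start from $Q=\max(4\omega,\|\mathcal X\|_2)I$.
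2. While $\mathrm{tr}(I-4\omega Q^{-1})>36R$, replace $Q$ by a feasible $Q^+$ that minimizes $\mathrm{tr}(Q^{-1}Q^+)$.
3. Return the projector $P$ onto the eigenvectors of $Q$ with eigenvalues at most $8\omega$.

The second algorithm alternates between filtering and regression. Its positive definite projection follows Datta and Zou (2017), and its penalty follows Tsiligkaridis and Hero (2013). Put $\omega_0=\sqrt{Td_b}+T(k+1)$ and $\gamma=\kappa/(1-\rho^2)$. The constants $\varepsilon,J,C_1,C_2$ depend only on $\kappa$ and $\rho$.

**Algorithm 2** (Estimation in the banded case).

1. Set $\Psi=0$, $\hat\Sigma=0$ and $\delta=\sqrt N$.
2. While $\delta\ge C_2R\omega_0/T$, put $\lambda=\varepsilon\delta$ and do the following.

   (a) Apply Algorithm 1 to $\mathcal X=(x_tx_s'-1_{\{t=s\}}\hat\Sigma)$ with $\omega=C_1(\omega_0+\delta)$. For $0\le j\le J$, set
   $$\hat K_j=\hat K_{-j}'=T^{-1}\{XPS_jPX'-\mathrm{tr}(PS_j)\hat\Sigma\}+1_{\{j=0\}}\hat\Sigma .$$

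   (b) Put $\hat g=\sum_{j=1}^J\hat K_j(\Psi')^{j-1}$ and $\hat\Gamma=\sum_{i,j=0}^{J-1}\Psi^i\hat K_{j-i}(\Psi')^j$. Let $\tilde\Gamma$ minimize $\|\tilde\Gamma-\hat\Gamma\|_{[2]}$ subject to $(2\kappa)^{-1}I\preceq\tilde\Gamma\preceq2\gamma I$.

   (c) Let $\Theta\in\mathcal B$ minimize
   $$\tfrac12\mathrm{tr}\{(\Theta-\Psi)\tilde\Gamma(\Theta-\Psi)'\}-\langle\hat g,\Theta\rangle+\lambda\|\mathcal R(\Theta)\|_* .$$

   (d) Let $\sigma B_0\otimes A_0$, with $\|A_0\|_F=\|B_0\|_F=1$, correspond to the leading singular triple of $\mathcal R(\Theta)$. Let $\Pi_a$ denote Frobenius projection onto the matrices of the required bandwidth with operator norm at most $a$. The candidates are $0$ and $\Pi_\rho(\sigma B_0/v)\otimes\Pi_1(vA_0)$, where $v$ runs over the powers of $1+\lambda/\sqrt N$ in $[1,2\sqrt{p_1}]$.

   (e) Replace $\Psi$ by the candidate closest to $\Theta$, $\hat\Sigma$ by $\hat K_0$, and $\delta$ by $\delta/2$.
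3. Return $\hat\Phi=\Psi$.

## 3 Theoretical Properties

### 3.1 Regularity Conditions

Fix $\kappa>1$ and $\rho\in(0,1)$. These constants and the class $\mathcal C$ are known.

- **A1.** The $e_t$ are independent $N(0,\Sigma)$, where $\Sigma$ is unknown and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.
- **A2.** $\Phi\in\mathcal C$, and $\|\Psi^j\|_2\le\kappa\rho^j$ for all $\Psi\in\mathcal C$ and $j\ge0$.
- **A3.** For some $d\ge1$ and all $\delta\ge\eta>0$, an $\eta$-separated subset of $\mathcal C$ has at most $(3\delta/\eta)^d$ points within distance $\delta$ of any point of $\mathcal C$.

Condition A1 imposes neither separability nor decay of correlations. Both $\mathcal C_b$ and $\mathcal C_s$ satisfy the bound in A2. They satisfy A3 with $d=Cd_b$ and $d=Cd_s$, respectively. Indeed, a rearranged difference of norm at most $\delta$ equals $F_1F_2'$, where the $F_i$ have two columns, $\|F_1\|_F\le\delta$ and $\|F_2\|_2\le1$. The claim follows from the volume bound for covering these factors, together with a count of supports in the sparse case.

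### 3.2 Rates of Convergence

We first record the form that the bias of Nickell (1981) takes in this model.

**Proposition 1.** *Let A1 hold with $\Sigma=I$, let $\Phi=0$, and let $m_t$ be constant. Let $\hat\Phi_{LS}$ minimize $\min_a\sum_t\|y_t-a-\Psi y_{t-1}\|^2$ over $\Psi\in\mathcal C_b$. If $T\ge2$ and $Td_b/N\to0$, then $\|\hat\Phi_{LS}-\Phi\|_F^2\ge cN/T^2$ with probability tending to one.*

The next theorem removes this term, for a much larger family of means. Let $\theta$ be the supremum of $\|\Psi-\tilde\Psi\|_2/\|\Psi-\tilde\Psi\|_F$ over distinct points of $\mathcal C$.

**Theorem 3.1.** *Assume A1–A3 and (2.2). There is a constant $C_0$ such that, for $T\ge C_0R$, the estimator of Section 2.2 satisfies*
$$\mathbb E\|\hat\Phi-\Phi\|_F^2\le C\Big[\frac dT+\min\Big\{R,\ R^2\Big(\frac1T+\theta^2\Big)\Big\}\Big].$$

**Remark 3.1.** (i) The order of the requirement on $T$ is necessary. If $T<R$, the choice $m_t=-z_t$ erases the data.

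(ii) Consider the dynamic panel $y_t=\phi y_{t-1}+\Lambda f_t+e_t$ with $|\phi|\le\rho$, $R$ factors, errors as in A1, and arbitrary $y_0$, $\Lambda$ and $f_t$. Here $y_t-z_t$ lies in the span of $y_0-z_0$ and the columns of $\Lambda$. Theorem 3.1 applies with rank $R+1$, $d=1$ and $\theta^2=1/N$. It gives
$$\mathbb E(\hat\phi-\phi)^2\le CR^2/(NT)\qquad\text{for } C_0(R+1)\le T\le N .$$
For fixed $R$ this is the parametric rate, uniformly over weak and endogenous factors.

Let $\mathfrak M(\mathcal C)$ be the minimax value of $\mathbb E\|\hat\Phi-\Phi\|_F^2$ over $\Phi\in\mathcal C$, covariances satisfying A1, and means satisfying (2.2).

**Theorem 3.2.** *Let $T\ge C_0R$. For all dimensions and bandwidths,*
$$\mathfrak M(\mathcal C_b)\asymp\min\{N,\ d_b/T+R\}.$$
*If $\kappa^{-1}\le p_1/p_2\le\kappa$ and $p_i\le s_i\le p_i^{4/3}$, then also $\mathfrak M(\mathcal C_s)\asymp\min\{N,\ d_s/T+R\}$.*

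For fixed effects, the minimal length of the series can be found exactly.

**Theorem 3.3.** *Assume A1–A3, and let $m_t=m$ be an unknown constant vector.*

*(a) For every $T\ge2$, formula (2.6) holds, and the estimator of Section 2.3 satisfies $\mathbb E\|\hat\Phi-\Phi\|_F^2\le Cd/T$. For the two classes in Theorem 3.2, the minimax risks are of order $\min(N,d_b/T)$ and $\min(N,d_s/T)$.*

*(b) For $T=1$, the minimax risk over $\mathcal C_b$ or $\mathcal C_s$ is at least $cN$.*

The preceding estimators search over a net. In the banded case this can be avoided.

**Theorem 3.4.** *Assume A1, (2.2) and $\Phi\in\mathcal C_b$. For suitable constants and $T\ge C_0R$, the output of Algorithm 2 satisfies*
$$\|\hat\Phi-\Phi\|_F^2\le CR^2\{d_b/T+(k+1)^2\}$$
*with probability at least $1-C\exp(-\sqrt{d_b})$. On this event, the number and size of the semidefinite programs that it solves are polynomial in $N$, $T$ and $\log(2+\max_t\|y_t\|)$.*

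**Remark 3.2.** For fixed $R$ and $k$, this bound has the order of Theorem 3.2. Under the normalization $\|\hat A\|_F=\|A\|_F=1$,
$$\min_\pm\|\hat A\pm A\|_F^2\le2\|\hat\Phi-\Phi\|_F^2/\|\Phi\|_F^2 .$$
If also $p_1\asymp p_2\asymp p$ and $\|\Phi\|_F^2\asymp N$, the right side is $O_p\{(pT)^{-1}+p^{-2}\}$. It tends to zero as $p\to\infty$ even when $T$ is bounded. The bound of Jiang et al. (2024), for a zero mean but more general innovations, is $O_p(p^3/T)$.

## 4 Concluding Remarks

Under A1–A3, the accuracy gained from banded or sparse coefficients survives an arbitrary low-rank mean, at an additive cost of at most order $R$. The proofs use Gaussianity and serial independence of the innovations, and the constants have not been optimized. We do not know whether polynomial time suffices for the sparse rate, for the optimal dependence on growing $R$ and $k$, or for exactly three observations.

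## Supplementary Material

## S1 Proofs

By A1 and A2, $\Gamma\succeq\kappa^{-1}I$, and the covariance of the stacked vector $(z_0,\dots,z_T)$ has operator norm at most $C$. By (2.3),
$$\|K_j\|_F\le C\rho^{|j|}\|\Delta\|_F,\qquad j\ne0. \tag{S1.1}$$
We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in the following form. If $g$ is centered Gaussian with covariance at most $CI$, then with probability at least $1-2e^{-x}$,
$$|g'Qg-\mathbb Eg'Qg|\le C(\|Q\|_F\sqrt x+\|Q\|_2x). \tag{S1.2}$$

The seminorms $\|\cdot\|_{[l]}$ increase with $l$. Their definition gives three further properties.

- **(N1)** For a single matrix, $\|Q'\|_{[l]}=\|Q\|_{[l]}\le\|Q\|_F$. For $D\in\mathcal B$, $|\langle Q,D\rangle|\le\|Q\|_{[1]}\|\mathcal R(D)\|_*$.
- **(N2)** For $\Psi\in\mathcal C_b$, the arrays $(\Psi Q_{ts})$ and $(Q_{ts}\Psi')$ have $[l]$-seminorm at most $\|\mathcal Q\|_{[l+1]}$. To see this, move the two factors of $\Psi$ onto $A_t$ and $B_s$.
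- **(N3)** $\|\sum_{t,s}W_{ts}Q_{ts}\|_{[l]}\le\|W\|_*\|\mathcal Q\|_{[l]}$. It is enough to check this for $W$ of rank one.

We begin with five lemmas.

**Lemma S1.** *Let $r=4R$ and $T>8r$. If $Q=\mu I+F+L$ with $\operatorname{rank}L\le r$, then $\|\operatorname{trim}(Q)-(\mu I+F)\|_*\le4\|F\|_{(2r)}$.*

*Proof.* Put $w=\|F\|_{(2r)}$. The $2r$-th singular value of $(F+F')/2$ is at most $w/(2r)$, and $(L+L')/2$ has rank at most $2r$. So fewer than $4r$ eigenvalues of $(Q+Q')/2$ are farther than $w/(2r)$ from $\mu$. Hence $|\hat\mu-\mu|\le w/(2r)$, and $F_1=F+(\mu-\hat\mu)I$ satisfies $\|F_1\|_{(2r)}\le2w$.

A truncated singular value decomposition is a best approximation of given rank in every unitarily invariant norm (Mirsky, 1960). Thus $\|F_1+L-\hat L\|_{(2r)}\le\|F_1\|_{(2r)}$. Since $L-\hat L$ has rank at most $2r$, we get $\|L-\hat L\|_*=\|L-\hat L\|_{(2r)}\le4w$. □

**Lemma S2** (Le Cam, Birgé). *Assume A2 and A3, and fix a constant $\epsilon\in(0,1/2)$. Suppose that for any two points of $\mathcal C$ at distance $\delta\ge\delta_0$, a point within $\epsilon\delta$ of $\Phi$ loses their test with probability at most $Ce^{-cT\delta^2}$. Take $\eta^2=\delta_0^2+4d/(cT)$. Then $\mathbb E\|\hat\Phi-\Phi\|_F^2\le C\eta^2$.*

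*Proof.* Let $\Psi^*$ be a net point within $\eta$ of $\Phi$. If $\hat\Phi\neq\Psi^*$, one of them beats the other, so $\|\hat\Phi-\Psi^*\|_F\le\max\{h(\hat\Phi),h(\Psi^*)\}=h(\Psi^*)$. For $x\ge1/\epsilon$, a union bound over dyadic shells gives
$$\mathbb P\{h(\Psi^*)\ge x\eta\}\le C\sum_{i\ge0}(6\cdot2^ix)^d\exp(-4d\,4^ix^2)\le Ce^{-x^2}.$$
Integrating this bound proves the lemma. □

**Lemma S3.** *Assume A1 and A2. Let $Z=(z_0,\dots,z_T)$, and let $W$ be deterministic with $\|W\|_2\le1$. For $l\ge1$, each of the bounds*
$$\|(z_tz_s'-\mathbb Ez_tz_s')_{0\le t,s\le T}\|_{[l]}\le C_l\,\omega_0,\qquad \|ZWZ'-\mathbb EZWZ'\|_{[l]}\le C_l\sqrt{Td_b}$$
*holds with probability at least $1-\exp(-\sqrt{d_b})$, where $C_l$ depends also on $l$.*

*Proof.* Both quantities have the form $\|b(Z,Z)-\mathbb Eb(Z,Z)\|$ with $b$ bilinear. Let $\tilde Z$ be an independent copy of $Z$. Then $Z_\pm=(Z\pm\tilde Z)/\sqrt2$ are also independent copies, and
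$$b(Z,Z)-b(\tilde Z,\tilde Z)=b(Z_+,Z_-)+b(Z_-,Z_+).$$
By Jensen's inequality, it suffices to bound the moments of $\|b(Z,\tilde Z)\|$. A centered Gaussian vector with covariance at most $CI$ is a conditional expectation of $\sqrt C$ times a standard one. So, at the cost of a constant factor, we may replace $Z$ (or $ZW$) and $\tilde Z$ by independent standard Gaussian arrays $\xi$ and $\zeta$.

For the first bound, we must control the operator norm of
$$\Xi_{(t,i,i'),(s,j,j')}=\xi_{t,ij}\,\zeta_{s,i'j'},\qquad |i-i'|\le lk_1,\quad |j-j'|\le lk_2 .$$
Put $T_1=T+1$ and $w_i=\min(2lk_i+1,p_i)$. Let $n$ be the least integer with $n^2\ge T_1p_iw_i$ and $n\ge T_1w_i$ for $i=1,2$.

Expand $\mathbb E\,\mathrm{tr}(\Xi\Xi')^q$ by Wick's formula, over pairings $\pi$ of the $2q$ factors $\xi$ and pairings $\sigma$ of the $2q$ factors $\zeta$. A pairing $\pi$ partitions the $q$ row positions into $a(\pi)$ classes and the $q$ column positions into $b(\pi)$ classes. For an $n\times n$ standard Gaussian matrix $F$, the same formula gives
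$$\mathbb E\,\mathrm{tr}(FF')^q=\sum_\pi n^{a(\pi)+b(\pi)}.$$

Each row class of $\pi$ carries one value of $(t,i)$, and each row class of $\sigma$ carries one value of $i'$. Join two classes if they share a position. This bipartite graph has no isolated vertex, so its number $\nu$ of components is at most $\min\{a(\pi),a(\sigma)\}$. Labelling along a spanning forest, the number of admissible row labels is at most
$$T_1^{a(\pi)}p_1^{\nu}w_1^{a(\pi)+a(\sigma)-\nu}=(T_1p_1w_1)^\nu(T_1w_1)^{a(\pi)-\nu}w_1^{a(\sigma)-\nu}\le n^{a(\pi)+a(\sigma)}.$$
Exchanging the roles of $\pi$ and $\sigma$ gives at most $n^{b(\pi)+b(\sigma)}$ column labels. Therefore
$$\mathbb E\|\Xi\|_2^{2q}\le\{\mathbb E\,\mathrm{tr}(FF')^q\}^2 .$$
Take $q=n$ and use $\mathbb E\|F\|_2^{2n}\le(Cn)^n$. Markov's inequality gives $\|\Xi\|_2\le Cn\le C_l\omega_0$, except with probability $e^{-2n}\le\exp(-\sqrt{d_b})$.

For the second bound, the entries are $\sum_t\xi_{t,ij}\zeta_{t,i'j'}$. The pairing $\pi$ leaves at most $T_1^q$ choices of time indices. The other indices are counted as above, with $T_1$ replaced by 1 in the count and in the definition of $n$. The resulting bound is $C\sqrt{T_1}\,n\le C_l\sqrt{Td_b}$. □

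**Lemma S4.** *Suppose that $\|P^\circ\mathcal XP^\circ\|_2\le\omega$ for some projector $P^\circ$ of corank at most $2R$. Then Algorithm 1 stops after at most $T\log(1+\|\mathcal X\|_2/\omega)$ updates. Its output has corank at most $72R$ and satisfies $\|P\mathcal XP\|_2\le8\omega$.*

*Proof.* Let $Q$ be feasible. Put $\tilde{\mathcal X}=Q^{-1/2}\mathcal XQ^{-1/2}$ and $F=4\omega Q^{-1}$, so that $\|\tilde{\mathcal X}\|_2\le1$ and $F\preceq I$. Let $\tilde P$ project onto $Q^{1/2}\operatorname{range}(P^\circ)$. Then
$$\|\tilde P\tilde{\mathcal X}\tilde P\|_2\le\omega\|Q^{-1}\|_2\le1/4 .$$

Put $Q_1=\tilde P/2+8(I-\tilde P)$, and split $Q_1^{-1/2}\tilde{\mathcal X}Q_1^{-1/2}$ into blocks according to $\tilde P$. Its diagonal blocks have norms at most $1/2$ and $1/8$, and its off-diagonal blocks have norms at most $1/2$. Its norm is therefore at most 1.

The matrix $Q_2=(I+F)/2+8(I-\tilde P)$ dominates both $Q_1$ and $F$, so $Q^{1/2}Q_2Q^{1/2}$ is feasible. Whenever an update is made,
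$$\log\det Q^+-\log\det Q\le\mathrm{tr}(Q^{-1}Q^+)-T\le\mathrm{tr}\,Q_2-T\le16R-\tfrac12\mathrm{tr}(I-F)<-1 .$$
Since $\log\det Q\ge T\log(4\omega)$ throughout, the number of updates is as stated.

At termination, every eigenvalue of $Q$ above $8\omega$ contributes at least $1/2$ to $\mathrm{tr}(I-F)\le36R$. This bounds the corank. Finally, $\|P\mathcal XP\|_2\le\|PQ^{1/2}\|_2^2\le8\omega$. □

**Lemma S5.** *Let $\Phi\in\mathcal C_b$, $\Theta\in\mathcal B$ and $0<\lambda\le\sqrt N$. The candidate chosen in Step 2(e) of Algorithm 2 belongs to $\mathcal C_b$. It is within $C_3(\|\Theta-\Phi\|_F+\lambda)$ of $\Phi$, where $C_3$ is absolute.*

*Proof.* All candidates belong to $\mathcal C_b$. Put $a=\|\Theta-\Phi\|_F+\lambda$ and $f=\|\Phi\|_F\le\sqrt N$. By the triangle inequality, it suffices to find one candidate within $O(a)$ of $\Phi$. If $f\le a$, take zero.

Otherwise write $\Phi=B\otimes A$ with $\|A\|_2=1$ and $\|B\|_2\le\rho$. Since $\mathcal R(\Phi)$ has rank one, $\|\sigma B_0\otimes A_0-\Phi\|_F\le2a$. Hence $\sigma/f=1+O(a/f)$. After a joint change of sign of $A$ and $B$, the matrices $A_0$ and $B_0$ are within $O(a/f)$ of $A/\|A\|_F$ and $B/\|B\|_F$.

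As $1\le\|A\|_F\le\sqrt{p_1}$, some grid value satisfies $1\le v/\|A\|_F\le1+a/f$. For this value, $vA_0$ and $\sigma B_0/v$ approximate $A$ and $B$ with relative error $O(a/f)$. Projection onto convex sets containing $A$ and $B$ does not increase these errors. The resulting Kronecker product is within $O(a)$ of $\Phi$. □

We now turn to the results of Section 3.

**Proof of Proposition 1.** Let $P=I-\mathbf 1\mathbf 1'/T$, $Z_+=(z_1,\dots,z_T)$, $Z_-=(z_0,\dots,z_{T-1})$ and $Q=Z_+PZ_-'$. The estimator maximizes
$$f(\Psi)=2\langle\Psi,Q\rangle-\|\Psi Z_-P\|_F^2 .$$
We have $\mathbb EQ=-(1-1/T)I$ and $\mathbb E\|Z_-P\|_F^2=(T-1)N$. By (S1.2) and $T/N\to0$, it follows that $f(-\rho I/T)\ge cN/T$ with probability tending to one. By Lemma S3, also with probability tending to one,
$$f(\hat\Phi_{LS})\le2\|\hat\Phi_{LS}\|_F\|Q\|_{[1]}\le C\sqrt N\,\|\hat\Phi_{LS}\|_F .$$
Comparing the two bounds proves the claim. □

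**Proof of Theorem 3.1.** Fix $\Psi,\tilde\Psi\in\mathcal C$, and put $D=\tilde\Psi-\Psi$, $\delta=\|D\|_F$ and $r=4R$. Choose $J$ so large that $\|\Phi^J\Gamma(\Psi')^J\|_2\le1/(2\kappa)$ throughout the model. Take $C_0>\max(2J,32)$. Let $Q_j=U'D\Psi^{j-1}U$, and let $\tau^\circ$ be (2.5) with $Q_j$ in place of the trimmed matrices.

*The mean of $\tau^\circ$.* By (2.4),
$$\mathbb E\tau^\circ=\big\langle D,(\Phi-\Psi)\{\Gamma-\Phi^J\Gamma(\Psi')^J\}\big\rangle .$$
For a small constant $\epsilon$, this is at most $\delta^2/(8\kappa)$ if $\|\Phi-\Psi\|_F\le\epsilon\delta$. It is at least $3\delta^2/(8\kappa)$ if $\|\Phi-\tilde\Psi\|_F\le\epsilon\delta$. In either case $\|\Phi-\Psi\|_F\le2\delta$, and the test is correct whenever $|\tau-\mathbb E\tau^\circ|<\delta^2/(8\kappa)$.

*The matrices $Q_j$.* The matrix $\mathbb EQ_j$ is Toeplitz. By (S1.1), its entries at lag $h\ne0$ are at most $C\rho^{|h|}\delta^2$ in absolute value. Hence $\|\mathbb EQ_j-\mu_jI\|_2\le C\delta^2$, where $\mu_j$ is its diagonal entry.

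Next, $\|Q_j-\mathbb EQ_j\|_{(2r)}$ is the maximum of $\langle F_1F_2',Q_j-\mathbb EQ_j\rangle$ over $T\times2r$ matrices $F_1,F_2$ of operator norm at most 1. Restrict each factor to a $1/4$-net in operator norm, of size at most $9^{2rT}$. This loses a factor of at most 2. Each remaining term is a centered quadratic form in $\mathrm{vec}(U)$, with matrix $(F_1F_2')\otimes(D\Psi^{j-1})$. That matrix has Frobenius norm at most $C\sqrt r\,\delta$ and operator norm at most $C\|D\|_2$. By (S1.2) and a union bound, with probability at least $1-Ce^{-x}$,
$$\max_{j\le J}\|Q_j-\mu_jI\|_{(2r)}\le C\{r\delta^2+\delta\sqrt{r(rT+x)}+\|D\|_2(rT+x)\}.$$

*The effect of the mean.* Whatever the mean is, $X'D\Psi^{j-1}X-Q_j$ has rank at most $r$. Lemma S1 and $\|S_j\|_2\le1$ bound $|\tau-\tau^\circ|$ by $C/T$ times the last display. Applying (S1.2) to $\tau^\circ$ as well, we obtain
$$|\tau-\mathbb E\tau^\circ|\le C\Big\{\frac{r\delta^2}T+\frac{r\delta}{\sqrt T}+r\|D\|_2+\delta\sqrt{\frac xT}+\frac xT\Big\}$$
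with probability at least $1-Ce^{-x}$.

Take $x=cT\delta^2$ with $c$ small, and take $C_0$ large. The right side is then below $\delta^2/(8\kappa)$, provided that $\delta^2\ge CR^2/T$ and $\delta^2\ge CR\|D\|_2$. Since $R\le T$ and $\|D\|_2\le\min(2\kappa,\theta\delta)$, both conditions hold if
$$\delta^2\ge\delta_0^2:=C'\min\{R,\ R^2(T^{-1}+\theta^2)\}$$
for a large constant $C'$. Lemma S2 completes the proof. □

**Proof of Theorem 3.2.** The upper bounds follow from Theorem 3.1 and $\|\Phi\|_F^2\le N$. For the lower bounds, take $\Sigma=I$.

*The term $R$.* Choose integers $a\le p_1$ and $b\le p_2$ with $\min(R,N)/2\le ab\le R$. Let $\Phi_1$ be $\rho$ times the Kronecker product of coordinate projectors of ranks $b$ and $a$. It belongs to both classes. When driven by the same innovations, the processes with transitions $\Phi_1$ and $0$ differ in only $ab$ coordinates. Their difference is thus an admissible mean, and both parameters can generate the same data. The risk is at least $\rho^2ab/4$.

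*The term $d_b/T$.* Set $m_t=0$. The Kullback–Leibler divergence of the law with transition $\Phi$ from the law with transition $0$ is at most $(T+1)\mathrm{tr}(\Phi\Gamma\Phi')/2\le CT\|\Phi\|_F^2$. We use Theorem 2.5 of Tsybakov (2009). It implies that the risk is at least $c\delta^2$ if zero and $M\ge2$ other parameters are $\delta$-separated and these divergences are at most $(\log M)/10$.

Take $B=I$ and $b=k_1+1$. Let $A/a$ be block diagonal with $\lfloor p_1/b\rfloor$ sign matrices of size $b\times b$, padded with zeros. It has $n\ge p_1b/2$ nonzero entries. At least 90% of the $b\times b$ sign matrices have norm at most $C\sqrt b$, so at least $1.8^n$ sign patterns have all their blocks so bounded. A Hamming ball of radius $n/8$ contains at most $1.46^n$ patterns. Greedy selection therefore gives at least $e^{n/5}$ patterns at pairwise Hamming distance at least $n/8$.

With $a^2=c\min\{1/(Tp_2),1/b\}$, the norm and divergence conditions hold. The squared separation is at least $p_2a^2n/2\ge c\min(p_1b/T,N)$. Exchanging $A$ and $B$ gives the lower bound $c\min(N,d_b/T)$.

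*The term $d_s/T$.* For bounded $p_1$, use the diagonal subclass just treated. Otherwise take $B=I$, $b=\lfloor s_1/p_1\rfloor\le p_1^{1/3}$ and $q=\lfloor p_1/b\rfloor$. Let $A/a$ be a $b\times b$ array of $q\times q$ permutation matrices, padded with zeros. It has $n=b^2q\in[s_1/4,s_1]$ nonzero entries,and $\|A\|_2\le ab$.

There are at least $(q/e)^n$ such arrays. At most $2^nq^{n/4}$ of them differ from a given one in at most $n/4$ of the $n$ rows of the permutation matrices. Greedy selection gives $\exp(cn\log p_1)$ arrays at pairwise squared distance at least $n/2$. Take $a^2=c\log p_1/(Tp_2)$. Then $ab\le\rho$, the divergence condition holds, and the squared separation is at least $cs_1\log p_1/T$. Exchanging $A$ and $B$ finishes the proof. □

**Proof of Theorem 3.3.** *Part (a).* Put $\Lambda=I-\Phi$, $F=\Lambda\Gamma$ and $\Omega=\Lambda\Gamma\Lambda'$. Stationarity gives
$$G=F+F'=\Sigma+\Omega,\qquad H=\Lambda F,\qquad \Omega=\Lambda F'=F\Lambda' .$$
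Hence $\Lambda G=H+\Omega$. Moreover,
$$F'G^{-1}F=F-FG^{-1}F=FG^{-1}F'.$$
Multiplying by $\Lambda$ on the left and $\Lambda'$ on the right yields $\Omega G^{-1}\Omega=HG^{-1}H'$. Since $\|\Lambda^{-1}\|_2\le\kappa/(1-\rho)$, the eigenvalues of $\Omega$ and $G$ lie in $[c,C]$. Uniqueness of the positive definite square root proves (2.6).

Products are Lipschitz in Frobenius norm on matrices of bounded operator norm. So are inverses and square roots on symmetric matrices with eigenvalues in $[c,C]$. For square roots, this follows by taking the inner product of $F_1-F_2$ with the identity $F_1(F_1-F_2)+(F_1-F_2)F_2=F_1^2-F_2^2$. Thus (2.6) shows that the matrix $Q$ in (2.7) satisfies
$$q:=\|Q\|_F\ge c\delta,\qquad \delta=\|\tilde\Psi-\Psi\|_F .$$
Also $\|Q\|_2\le C$.

In the other direction, $\|\Phi^j-\Psi^j\|_F\le j\kappa^2\rho^{j-1}\|\Phi-\Psi\|_F$. Together with $\Gamma=\sum_{j\ge0}\Phi^j\Sigma(\Phi')^j$, this gives
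$$\|V(\Phi,\Sigma)-V(\Psi,\Sigma)\|_F\le C\|\Phi-\Psi\|_F .$$

Because $V_0,V_1$ are a closest pair of two convex sets, $\langle Q,V\rangle\le\langle Q,V_0\rangle$ on $\mathcal V(\Psi)$ and $\langle Q,V\rangle\ge\langle Q,V_1\rangle$ on $\mathcal V(\tilde\Psi)$. Suppose that $\Phi$ is within $\epsilon\delta$ of one of the two points. The mean of the statistic in (2.7) is then on the correct side of the threshold by at least $q^2/2-C\epsilon\delta q$. This is at least $q^2/4$ for small $\epsilon$.

By (S1.2), the statistic is within $C(q\sqrt{x/T}+x/T)$ of its mean with probability at least $1-2e^{-x}$. Taking $x=cTq^2$ bounds the error probability by $2e^{-c'T\delta^2}$. Lemma S2 now applies with $\delta_0=0$. The matching lower bounds were proved above, with zero mean and for every $T\ge1$.

*Part (b).* Let $\phi=\min(\rho,1-1/\kappa)$. The two parameter pairs $(\Phi,\Sigma)=(\pm\phi I,(1\pm\phi)I)$ are admissible, and both give $y_1-y_0\sim N(0,2I)$. Put the prior $N(0,v^2I)$ on $m$. As $v\to\infty$, the two conditional laws of $y_0$ given $y_1-y_0$ merge in total variation. By dominated convergence, so do the two laws of the data. The minimax risk is therefore at least $\phi^2N$. □

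**Proof of Theorem 3.4.** Choose $\varepsilon\le1/(2\kappa)$ with $C_3(16\kappa+1)\varepsilon\le1/2$. Then choose $J$ with $4\gamma\rho^{2J}\le\varepsilon$. Note that $\|\Gamma\|_2\le\gamma$.

Apply Lemma S3 with $l=2J+2$ to the full array and to the $4(J+1)$ sums $\sum_{t=j+1}^Tz_{t-a}z_{t-j-b}'$, where $a,b\in\{0,1\}$ and $0\le j\le J$. Expanding $u_t=z_t-\Psi z_{t-1}$ and using (N2), we find an event of the stated probability on which
$$\|(u_tu_s'-K_{t-s})\|_{[2J]}\le C\omega_0,\qquad \|US_jU'-(T-j)K_j\|_{[2J]}\le C\omega_0 \tag{S1.3}$$
for all $\Psi\in\mathcal C_b$ and $0\le j\le J$ simultaneously. The rest of the proof is deterministic on this event.

We show by induction that, at every check of the loop condition,
$$\Psi\in\mathcal C_b,\qquad\|\Delta\|_F\le\delta,\qquad\|\hat\Sigma-\Sigma\|_{[2J]}\le6\gamma\delta. \tag{S1.4}$$
This holds initially, because $\|\Phi\|_F\le\sqrt N$ and $\|\Sigma\|_F\le\kappa\sqrt N$.

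*Step 1: filtering.* Let $\mathcal U=(u_tu_s'-1_{\{t=s\}}\hat\Sigma)$. We have $\|K_0-\Sigma\|_F\le2\gamma\delta$. By (S1.1), (S1.3) and (S1.4),
$$\|\mathcal U\|_{[2J]}\le C\omega_0+\|K_0-\hat\Sigma\|_{[2J]}+2\sum_{j\ge1}\|K_j\|_F\le C_1(\omega_0+\delta)=\omega,$$
which fixes $C_1$. Let $P^\circ$ project onto the kernel of $X-U$. It has corank at most $2R$, and $P^\circ\mathcal XP^\circ=P^\circ\mathcal UP^\circ$. Hence Lemma S4 applies.

Let $P_1$ project onto $\operatorname{range}(P)\cap\operatorname{range}(P^\circ)$, which has codimension at most $74R$. The array $\mathcal D=P\mathcal XP-\mathcal U$ satisfies $\|\mathcal D\|_{[2J]}\le9\omega$ and $P_1\mathcal DP_1=0$. Therefore
$$T\hat K_j-US_jU'=\sum_{t,s}(S_j)_{ts}\mathcal D_{ts}=\sum_{t,s}(S_j-P_1S_jP_1)_{ts}\mathcal D_{ts}.$$
Since $\|S_j-P_1S_jP_1\|_*\le148R$, properties (N3), (S1.1) and (S1.3) give
$$\eta:=\max_{|j|\le J}\|\hat K_j-K_j\|_{[2J]}\le\frac{CR}T(\omega_0+\delta)\le C\Big(\frac1{C_2}+\frac1{C_0}\Big)\delta .$$
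Choose $C_0$ and $C_2$ so large that $5J^2\eta\le\varepsilon\delta=\lambda$. Then $\|\hat K_0-\Sigma\|_{[2J]}\le(2\gamma+1)\delta\le6\gamma(\delta/2)$. This is the last part of (S1.4) for the next pass.

*Step 2: the gradient.* Define
$$\Gamma_J=\sum_{i,j=0}^{J-1}\Psi^iK_{j-i}(\Psi')^j,\qquad g=\sum_{j=1}^JK_j(\Psi')^{j-1}.$$
For fixed $\Psi$, the matrix $\Gamma_J$ is the covariance of $z_t-\Psi^Jz_{t-J}$. Hence $\|\Gamma_J-\Gamma\|_2\le3\gamma\rho^{2J}\le1/(2\kappa)$, and $\Gamma_J$ is feasible in Step 2(b). By (N2), $\|\tilde\Gamma-\Gamma_J\|_{[2]}\le2J^2\eta$ and $\|\hat g-g\|_{[1]}\le J\eta$.

The gradient at $\Phi$ of the smooth part of the objective in Step 2(c) is
$$\Delta\tilde\Gamma-\hat g=\{\Delta(\tilde\Gamma-\Gamma_J)-(\hat g-g)\}+\{\Delta\Gamma_J-g\}.$$
Applying (N2) separately to $\Phi$ and $\Psi$, the first bracket has $[1]$-seminorm at most $5J^2\eta\le\lambda$. By (2.4), the second bracket has Frobenius norm at most $4\gamma\rho^{2J}\delta\le\lambda$.

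*Step 3: regression and rounding.* Put $D=\Theta-\Phi$. As in Negahban and Wainwright (2011), write $\mathcal R(D)=D_1+D_2$, where $D_2$ is the part whose row and column spaces are orthogonal to those of $\mathcal R(\Phi)$. Then $D_1$ has rank at most two and $\|D_1\|_F\le\|D\|_F$. Thus
$$\|\mathcal R(\Theta)\|_*-\|\mathcal R(\Phi)\|_*\ge\|D_2\|_*-\|D_1\|_*\ge\|\mathcal R(D)\|_*-2\sqrt2\,\|D\|_F .$$
Comparing the objective at $\Theta$ and at $\Phi$, and using (N1), gives
$$0\ge\frac{\|D\|_F^2}{4\kappa}-\lambda\|\mathcal R(D)\|_*-\lambda\|D\|_F+\lambda\big(\|\mathcal R(D)\|_*-2\sqrt2\,\|D\|_F\big).$$
So $\|D\|_F\le16\kappa\lambda$. By Lemma S5, the next iterate lies in $\mathcal C_b$ and is within $C_3(16\kappa+1)\varepsilon\delta\le\delta/2$ of $\Phi$. This completes the induction.

At termination, $\|\hat\Phi-\Phi\|_F<C_2R\omega_0/T$, which is the asserted bound. There are $O(1+\log N)$ passes, and $\delta\ge1$ in each of them, so the grid in Step 2(d) has polynomial size. Lemma S4 bounds the number of filtering programs. Every optimization in the two algorithms is a semidefinite program of polynomial size. □

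## Bibliography

Ahn, S. C., Lee, Y. H. and Schmidt, P. (2013). Panel data models with multiple time-varying individual effects. *Journal of Econometrics*, **174**, 1–14.

Anderson, T. W. and Hsiao, C. (1981). Estimation of dynamic models with error components. *Journal of the American Statistical Association*, **76**, 598–606.

Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica*, **77**, 1229–1279.

Binder, M., Hsiao, C. and Pesaran, M. H. (2005). Estimation and inference in short panel vector autoregressions with unit roots and cointegration. *Econometric Theory*, **21**, 795–837.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré B*, **42**, 273–325.

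Chen, R., Xiao, H. and Yang, D. (2021). Autoregressive models for matrix-valued time series. *Journal of Econometrics*, **222**, 539–560.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics*, **45**, 2400–2426.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. *SIAM Journal on Computing*, **48**, 742–864.

Fazel, M., Hindi, H. and Boyd, S. (2003). Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. *Proceedings of the American Control Conference*, 2156–2162.

Han, C. and Phillips, P. C. B. (2010). GMM estimation for dynamic panels with fixed effects and strong instruments at unity. *Econometric Theory*, **26**, 119–151.

Jiang, H., Shen, B., Li, Y. and Gao, Z. (2024). Regularized estimation of high-dimensional matrix-variate autoregressive models. arXiv:2410.11320; *Statistica Sinica*, doi:10.5705/ss.202024.0341.

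Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, **1**, 38–53.

Miao, K., Phillips, P. C. B. and Su, L. (2023). High-dimensional VARs with common factors. *Journal of Econometrics*, **233**, 155–183.

Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*, **11**, 50–59.

Moon, H. R. and Weidner, M. (2017). Dynamic linear panel regression models with interactive fixed effects. *Econometric Theory*, **33**, 158–195.

Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Annals of Statistics*, **39**, 1069–1097.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica*, **49**, 1417–1426.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, **18**, no. 82.

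Tsiligkaridis, T. and Hero, A. O. (2013). Covariance estimation in high dimensions via Kronecker product expansions. *IEEE Transactions on Signal Processing*, **61**, 5347–5360.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

arXiv:2110.05579 (2021). Fixed $T$ estimation of linear panel data models with interactive fixed effects.

arXiv:2503.05340 (2025). A hybrid framework combining autoregression and common factors for matrix time series.

arXiv:2612.32171 (2026). High-dimensional matrix autoregressions: a unified framework for structured regularization.
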